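\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sa}{\mathsf a}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title[Waves that coincide on the control region]{Almost Sure Simultaneous Control of Nearby Wave Equations That Coincide on the Control Region}
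\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $n$ wave equations on a closed manifold of dimension $d\geq2$, driven by a common control. The control acts in a smooth open set $\omega$ whose boundary has finite order contact with geodesics. The coefficients are $C^3$-close to those of one reference equation, and equal to them on $\omega$. We prove that, after an arbitrarily small smooth random change of the speeds outside $\omega$, one scalar control almost surely gives exact controllability in the energy space modulo constants, provided that every geodesic visits $\omega$ more than $n$ times during the control time. If a geodesic transversal to $\partial\omega$ makes fewer than $n$ visits, no nearby system is controllable. For several controls, the threshold $n$ is replaced by a ratio computed from ranks of the control matrix. We also give a deterministic family on the sphere for which controllability is equivalent to the spectral gap of a pair of rotations.
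\end{abstract}
\maketitle
{\footnotesize\tableofcontents}

\section{Introduction}
Let $(M,g)$ be a smooth, connected, compact Riemannian manifold without boundary, of dimension $d\geq2$. Let $\omega$ be a nonempty open subset with smooth boundary, and put $\omega'=M\setminus\overline\omega$. Geodesics are those of $g$ and have unit speed. We always assume that no geodesic has a contact of infinite order with $\partial\omega$.

A \emph{medium} is a pair $(g_j,c_j)$, made of a smooth metric and a smooth positive function, such that
\begin{equation}\label{eq:same}
g_j=g\quad\text{and}\quad c_j=1\quad\text{on }\omega.
\end{equation}
We call it \emph{$\eps$-close} if $\|g_j-g\|_{C^3}+\|c_j-1\|_{C^3}\leq\eps$. Given $n$ media and a real $n\times m$ matrix $B$ with no zero row, we study the system
\begin{equation}\label{eq:system}
\left\{\begin{array}{l}
\partial_t^2u_j-c_j^2\Delta_{g_j}u_j=(BF)_j\mathbf 1_\omega\quad\text{in }(0,T)\times M,\\[2pt]
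(u_j,\partial_tu_j)|_{t=0}=(u_j^0,u_j^1),\qquad 1\leq j\leq n.
\end{array}\right.
\end{equation}
The control is $F=(f_1,\dots,f_m)$. The main case is $m=1$, $B=(1,\dots,1)^t$ and $g_j=g$: one force acts on $n$ waves whose speeds differ only away from the control region.

\begin{defi}[Exact controllability]
The system \eqref{eq:system} is exactly controllable in time $T$ if, for all initial and target data in $(H^1(M)\times L^2(M))^n$, there is $F\in L^2((0,T)\times\omega)^m$ such that each $u_j(T)$ and each $\partial_tu_j(T)$ differs from its target by a constant.
\end{defi}

Constants are discarded because they are eigenfunctions of all the media. By the Hilbert Uniqueness Method \cite{Lions}, exact controllability amounts to the inequality
\begin{equation}\label{eq:obs}
\sum_{j=1}^n\|(v_j,\partial_tv_j)(0)\|^2_{L^2\times H^{-1}}\leq C\int_0^T\!\!\int_\omega|B^*v|^2\,dx\,dt
\end{equation}
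for the solutions $v=(v_1,\dots,v_n)$ of $\partial_t^2v_j=c_j^2\Delta_{g_j}v_j$ whose data have mean zero for the measures $c_j^{-2}d\mathrm{vol}_{g_j}$.

For one equation, \eqref{eq:obs} follows from the Geometric Control Condition (GCC) of \cite{BLR}: every geodesic meets $\omega$ during $(0,T)$. For our system we have to count how often this happens.

\begin{defi}[Visits]
A \emph{visit} of a geodesic $x(t)$ is a connected component of $\{t\in\R:x(t)\in\overline\omega\}$ which is not a single point. The geodesic makes $k$ visits in time $T$ if $k$ of its visits meet $(0,T)$. It is \emph{transversal} if $x(0),x(T)\notin\partial\omega$ and it is not tangent to $\partial\omega$ at any time in $(0,T)$.
\end{defi}

We recall the results closest to our problem.
\begin{itemize}
\item Niu \cite{Niu} treated $n$ metrics on a bounded domain which satisfy GCC and are strictly ordered on $\omega$. He obtained exact controllability up to a finite dimensional space, and a Kalman rank condition for constant speeds. Separated speeds are also used by Lazar and Zuazua \cite{LZ} for averaged and simultaneous observation, and by Dehman, Le Rousseau and L\'eautaud \cite{DLL} for coupled equations. The common mechanism is that the characteristic sets are disjoint, so that the waves are asymptotically orthogonal. Under \eqref{eq:same} the characteristic sets coincide over $\omega$.
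\item When the principal symbols agree everywhere and the equations are coupled by lower order terms, Cui, Laurent and Wang \cite{CLW} reduce the high frequency problem to a finite dimensional control problem along each ray. In our setting the rays of the different equations separate outside $\omega$.
\item For two strings of different lengths driven at a common endpoint, the equations agree near the control. Simultaneous exact controllability then fails in the energy space, see Avdonin and Tucsnak \cite{AT}. In the parabolic case, Burq and Moyano \cite{BM} control the Dirichlet and Neumann heat equations with the same force, by a doubling argument.
\end{itemize}
We know of no earlier result that gives exact controllability of \eqref{eq:system} under \eqref{eq:same} with $\rank B<n$. We prove such a result for random media close to $(g,1)$, and we show that our number of visits cannot be lowered, except possibly in one borderline case.

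\subsection{Plan of the paper}
Section~\ref{sec:main} contains the statements. In Section~\ref{sec:geo} we attach a free group to each geodesic and prove that, with high probability, it acts almost freely on the nearby rays. Section~\ref{sec:high} is devoted to the high frequencies and Section~\ref{sec:low} to the low frequencies. Section~\ref{sec:opt} proves the negative result and treats the example on the sphere. A normalization of $B$ is justified in the appendix.

\subsection{Ideas of the proof}
Take $n=2$ and $m=1$. The usual argument by contradiction produces two defect measures which agree over $\omega$, each invariant under its own flow. The two Liouville measures have these properties, so no contradiction follows. We therefore keep the phases of the waves. If $v_1+v_2$ is small at $k$ successive visits, then $v_1$ is almost invariant under $k-1$ unitary Fourier integral operators. We must prove a spectral gap for these operators. In the regular representation of the free group, the gap exists exactly when $k-1\geq2$.

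Randomness is used twice to pass from the regular representation to waves. First, it excludes short approximate relations between the scattering maps, so that a nearly invisible wave must spread over many rays. Second, we regard the top eigenvalue of a suitable operator as a function of the random coefficients. We show that a regularization of it is strictly superharmonic wherever a nearly invisible wave exists. The expectation of a Laplacian is almost zero, so this event is very unlikely.

Several ingredients have known sources. The first step combines Stallings' foldings \cite{St} with a quantitative transversality argument in the spirit of Kaloshin and Hunt \cite{KH}. That a local tree structure forces eigenvectors to spread is an idea of Brooks and Lindenstrauss \cite{BL}. Our models for the second step were random signings of graphs \cite{MOP} and the differentiation of trace moments in \cite{BBH}. Random bumps at small scales are used for quantum dynamics in \cite{IV}. An essential spectral gap for random diffeomorphisms is proved in \cite{DD}, from the expansion of covectors. That mechanism is absent here, since our maps preserve $|\xi|_g$.

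\section{Main results}\label{sec:main}
We first define the random speeds. Fix a smooth nonincreasing function $\psi$, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. For each integer $\mu\geq1$ such that $2^{-\mu}$ is less than the injectivity radius, let $X_\mu$ be a maximal $4^{-\mu}$-separated subset of $\{x:\dist(x,\omega)\geq2^{-\mu}\}$. For $x\in X_\mu$ we call $\psi_{\mu,x}=\psi(2^\mu\dist(x,\cdot))$ a \emph{bump of level $\mu$}. Set
\begin{equation}\label{eq:V}
V_j=c_*\sum_\mu\frac1{\mu!}\sum_{x\in X_\mu}\zeta_{j,\mu,x}\,\psi_{\mu,x},\qquad1\leq j\leq n,
\end{equation}
where the $\zeta_{j,\mu,x}$ are independent and uniform on $[-1,1]$. The functions $V_j$ vanish on $\omega$ and stay in a fixed bounded subset of $C^\infty(M)$. We choose $c_*>0$ so that $\|V_j\|_{C^3}\leq1$ always holds.

\begin{defi}[Kalman ratio]
For $I\subset\{1,\dots,n\}$, let $B_I$ be the matrix formed by the rows of $B$ with index in $I$. We put
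\[
\varkappa(B)=\max_{I\neq\emptyset}\frac{|I|}{\rank B_I}.
\]
\end{defi}
For one control, $\varkappa(B)=n$. For equal speeds, the Kalman condition of \cite{Niu} is $\rank B=n$, that is, $\varkappa(B)=1$.

\begin{thm}\label{thm:main}
Let $T>0$. Suppose that every geodesic makes more than $\varkappa(B)$ visits in time $T$. Then there is $\eps_0>0$, depending only on $(M,g,\omega,T,B)$, with the following property. For all $\eps_0$-close media $(g_j,c_j^0)$ and every $\eps\in(0,\eps_0]$, the system \eqref{eq:system} with
\[
c_j=c_j^0+\eps V_j
\]
is almost surely exactly controllable in time $T$.
\end{thm}

In particular, the controllable $n$-tuples are $C^\infty$-dense among the $\eps_0$-close ones. The next theorem is a converse, and it involves no randomness.

\begin{thm}\label{thm:converse}
Let $T>0$. Suppose that some transversal geodesic makes fewer than $\varkappa(B)$ visits in time $T$. Then there is $\eps_0>0$ such that, for all $\eps_0$-close media, the system \eqref{eq:system} is not exactly controllable in time $T$, even up to a finite dimensional space.
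\end{thm}

A geodesic which meets $\omega$ and $\omega'$ in every time interval of length $T_0$ makes at least $n+1$ visits in time $(2n+1)T_0$. This gives the following consequence.

\begin{coro}
Suppose that both $\omega$ and $\omega'$ satisfy GCC in time $T_0$. For every $n$ and every small enough $\eps>0$, the $n$ equations
\[
\partial_t^2u_j-(1+\eps V_j)^2\Delta_gu_j=f\mathbf 1_\omega
\]
are almost surely exactly controllable in time $(2n+1)T_0$ by the single control $f$.
\end{coro}

For instance, $M$ can be a flat $2$-torus and $\omega$ a finite union of discs with disjoint closures which meets every straight line.

\begin{rem}
If $\varkappa(B)$ is not an integer, the two theorems are complementary up to non-transversal geodesics. If it is an integer, we do not decide the case where the least number of visits equals $\varkappa(B)$. We do not treat manifolds with boundary, or media that are far from each other.
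\end{rem}

Theorem~\ref{thm:main} cannot hold for all media, since two of them could be equal. The exceptional set is in fact much more delicate than this. A pair $\mathsf R_1,\mathsf R_2\in SO(3)$ is said to have a \emph{spectral gap} if $\sum_{a=1,2}\|f\circ\mathsf R_a-f\|^2\geq c\|f\|^2$ for some $c>0$ and all $f\in L^2(\mathbb S^2)$ of mean zero.

\begin{prop}\label{prop:sphere}
Let $M$ be the round sphere $\mathbb S^2$ and let $\omega=\omega_0\cup\omega_1\cup\omega_2$, where the open sets $\omega_a$ have disjoint closures and each meets every great circle. Let $\mathsf R_0=\mathrm{Id}$ and $\mathsf R_1,\mathsf R_2\in SO(3)$, and let $\Psi$ be a diffeomorphism equal to $\mathsf R_a$ on $\omega_a$. Take the two media $(g,1)$ and $(\Psi^*g,1)$, with $B=(1,1)^t$ and $T>2\pi$. Then \eqref{eq:system} is exactly controllable if and only if $(\mathsf R_1,\mathsf R_2)$ has a spectral gap.
\end{prop}

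One can take for the $\omega_a$ three thin parallel bands along the seam of a tennis ball. If $\mathsf R_1,\mathsf R_2$ are close to the identity, then $\Psi$ exists and can be taken close to the identity. Every geodesic makes at least three visits, so the geometric hypothesis of Theorem~\ref{thm:main} holds. By the theorem of Bourgain and Gamburd \cite{BG}, the system is controllable when the two rotations have algebraic entries and generate a dense subgroup. That almost every pair has a spectral gap is a conjecture of Gamburd, Jakobson and Sarnak \cite{GJS}; see \cite{PS} for a recent zero-one law.

\section{Geometric Preliminaries}\label{sec:geo}
Until the end of Section~\ref{sec:low} we assume the hypothesis of Theorem~\ref{thm:main}, and we put $k=\lfloor\varkappa(B)\rfloor+1\geq2$. Let $\Phi^t$ and $\Phi_j^t$ be the Hamiltonian flows of $|\xi|_g$ and $c_j|\xi|_{g_j}$ on $T^*M\setminus0$. An orbit of $\Phi_j^t$ is called a $j$-ray. We fix an orbit $\rho(t)$ of $\Phi^t$ in $S^*M$, lying over a geodesic $x(t)$.

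Constants denoted by $C_0$ depend only on $(M,g,\omega,T,B)$ and on this orbit. Constants denoted by $C$, the $o(1)$ terms and the meaning of ``large'' may also depend on $(g_j,c_j^0)$, on $\eps$ and on the cutoffs. None of them depends on the random coefficients $\zeta$.

\subsection{Arcs and words}
\begin{lem}
There are times $0<t_1<\dots<t_k<T$ with $x(t_a)\in\omega$ such that the arcs $\sa_a=\rho((t_a,t_{a+1}))$, $1\leq a<k$, are embedded, pass over $\omega'$, and are pairwise equal or disjoint.
\end{lem}
\begin{proof}
The geodesic meets $\partial\omega$ at a discrete set of times. If it is not closed, choose one time in each of $k$ visits. Suppose that it has least period $\tau$ and $k_0$ visits per period, and write $k=ik_0+r$ with $1\leq r\leq k_0$. If $i=0$, take $k$ consecutive visits.

Let $i\geq1$. If $x(t)\in\omega'$, then $(t,t+i\tau)$ meets exactly $ik_0<k$ visits. The hypothesis, applied to $x(t+\cdot)$, gives $T>i\tau$. The interval $\mathcal I=(0,T-i\tau)$ meets a visit. Otherwise neither $\mathcal I$ nor $\mathcal I+i\tau$ would, and all visits meeting $(0,T)$ would meet $(t,t+i\tau)$ for some $t\in\mathcal I$ with $x(t)\in\omega'$. Hence $(0,T)$ meets exactly $ik_0$ more visits than $\mathcal I$, and $\mathcal I$ meets at least $r$. Choose $t_1,\dots,t_{k_0}$ in consecutive visits, with $t_1,\dots,t_r\in\mathcal I$, and set $t_{a+k_0}=t_a+\tau$.
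\end{proof}

A \emph{letter} is a pair $s=(j,\sa_a)$ with $1\leq j\leq n$; equal arcs give the same letter. Let $\F$ be the free group on the letters. The \emph{degree} of a word is the sum of its exponents. The group $\F$ acts on $T^*M\setminus0$, with $(j,\sa_a)$ acting as $\Phi_j^{t_{a+1}-t_a}$. The word
\[
w_{a,j}=(j,\sa_{a-1})\cdots(j,\sa_1),\qquad w_{1,j}=1,
\]
has degree $a-1$ and acts as $\Phi_j^{t_a-t_1}$.

Through each $\rho(t_a)$ take a small section $\Sigma_a\subset S^*\omega$ transversal to the flow, identified with an open subset of $\R^{2d-2}$. Take a much smaller closed ball $Z_a\subset\Sigma_a$ centered at $\rho(t_a)$, and put
\[
\cO_a=\{\lambda\Phi^tz:\ z\in Z_a,\ |t|\leq t_*,\ 1/8\leq\lambda\leq8\},\qquad\cO=\bigcup_a\cO_a,
\]
with $t_*$ small. We make identical choices when two points $\rho(t_a)$ coincide, and disjoint choices otherwise. Let $\pi$ be the projection onto the sections along the flow and the dilations. If the $Z_a$ and $\eps_0$ are small, each letter $s=(j,\sa_a)$ has a Poincar\'e map $\sigma_s$ from a neighborhood of $Z_a$ onto a neighborhood of $Z_{a+1}$. All the flows agree over $\omega$, so
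\[
\pi(s\rho)=\sigma_s(\pi\rho),\qquad|s\rho|_g=|\rho|_g\qquad(\rho\in\cO_a).
\]

If $\rho\in\cO_a$ and $s\rho\in\cO_{a+1}$, we say that $s$ is \emph{admissible} at $\rho$ and that $s^{-1}$ is admissible at $s\rho$. A word is admissible at $\rho\in\cO$ if each letter of its reduced form is admissible at the point where it is applied. Admissibility is preserved by composition and by inversion.

\subsection{Perturbing one ray}
The curve $x([t_1,t_k])$ has only finitely many points through which it passes in two different directions. So on each arc $\sa$ we can choose a point over $\omega'$ which is not one of them. Around it take Fermi coordinates $(y_1,y')$ and a box $\mathcal B_\sa=\{|y_1|,|y'|\leq r_0\}\subset\omega'$. We fix $r_0$ so small that the boxes are disjoint, that the curve meets each box only along its axis, and that the axis contains no pair of conjugate points.

We then shrink the $Z_a$ and $\eps_0$. For $z$ in a neighborhood of $Z_a$, the $j$-ray from $z$ to $\sigma_s(z)$ meets no box other than $\mathcal B_{\sa_a}$. It crosses that box once, as a graph $y'=Y_z(y_1)$ with $Y_z$ and $\dot Y_z$ small.

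\begin{lem}\label{lem:box}
Fix a letter $s=(j,\sa_a)$ and let $\delta=2^{-\mu}$ be small. The following holds for points in a fixed neighborhood of $Z_a$.
\begin{enumerate}
\item The set $\{y_1:|Y_z-Y_{z'}|\leq10\delta\}$ has measure at most $C_0\delta/|z-z'|$.
\item Let $z_1,\dots,z_\ell$ be at distance at least $R$ from $z$, with $\ell\delta/R$ small enough. There are $2d-2$ bumps of level $\mu$, supported in $\mathcal B_{\sa_a}$ and away from the rays of $z_1,\dots,z_\ell$, such that the Jacobian matrix of $\sigma_s(z)$ with respect to their coefficients $\zeta_{j,\mu,x}$ has an inverse of norm at most $C\mu!$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) We may assume that $\delta/|z-z'|$ is small. The graphs solve an equation $\ddot Y=\mathcal F(y_1,Y,\dot Y)$ with $\mathcal F$ uniformly Lipschitz. Hence $E=Y_z-Y_{z'}$ satisfies $|E|+|\dot E|\asymp|z-z'|$ and $|\ddot E|\leq C_0|z-z'|$. At a point where $|E|\leq10\delta$ we have $|\dot E|\geq|z-z'|/C_0$. On an interval of fixed length around that point, one component of $E$ is therefore monotone with slope at least $|z-z'|/C_0$. The bound follows.

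(2) By (1), we can choose $r_1\in[-r_0/2,-r_0/4]$ and $r_2\in[r_0/4,r_0/2]$ at which all the other graphs are more than $10\delta$ away from $Y_z$. Let $(e_l)$ be the standard basis of $\R^{d-1}$. Take bumps whose centers are within $\delta^2$ of the points $(r_i,Y_z(r_i)+\delta e_l/2)$. They miss the other rays.

The $j$-rays are the geodesics of $c_j^{-2}g_j$. By the formula for the Christoffel symbols of a conformal metric, the derivative of $\mathcal F$ when $c_j$ moves in the direction $\psi_{\mu,x}$ is $-\nabla_{y'}\psi_{\mu,x}+O(1+\eta/\delta)$ along the ray, and it is supported in $\supp\psi_{\mu,x}$. Here $\eta\to0$ as $Z_a$ and $\eps_0$ shrink. Just after the bump, the variation of $(Y_z,\dot Y_z)$ is thus
\[
(0,-\beta_0e_l)+O(\eta+\delta),\qquad\beta_0=-\int_\R\frac{\psi'(\sqrt{t^2+1/4})}{2\sqrt{t^2+1/4}}\,dt>0.
\]
Since $r_1$ and $r_2$ are not conjugate, the $2d-2$ Jacobi fields obtained in this way are uniformly independent when $\eta$ and $\delta$ are small. Finally, each bump enters $c_j$ with the weight $\eps c_*/\mu!$.
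\end{proof}

\subsection{Words that nearly fix a ray}
Given $\ell$, put $R(\ell)=\exp(-\exp(\log^4\ell))$. A word $u$ \emph{nearly fixes} $\rho$ if it is admissible at $\rho$, and $\pi(u\rho)$ and $\pi\rho$ lie in the same section at distance at most $R(\ell)$.

\begin{prop}\label{prop:dioph}
For large $\ell$, the following holds outside an event of probability $e^{-\ell}$. Let $\rho\in\cO$ and let $u,u',w$ have length at most $\ell/3$. If $u$ nearly fixes $\rho$, $w$ is admissible at $\rho$, and $u'$ nearly fixes $w\rho$, then $u$ commutes with $w^{-1}u'w$.
\end{prop}

\begin{proof}
\emph{Step 1: Graphs.} We use finite graphs whose edges are oriented and labelled by letters. An \emph{$r$-realization} assigns a point $z_o$ to each vertex $o$ so that, for each edge $o\to o'$ with label $s=(j,\sa_a)$,
\[
z_o\in Z_a,\qquad z_{o'}\in Z_{a+1},\qquad|\sigma_s(z_o)-z_{o'}|\leq r.
\]
Two distinct edges are \emph{$R$-twins} if they have the same label and the points at their origins are within distance $R$. A graph is \emph{folded} if no two edges with the same label share their origin or share their end. The fundamental group of a connected folded graph embeds in $\F$, because reduced paths read reduced words. We call a graph \emph{large} if it is connected, folded and of rank at least $2$.

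Take an $r$-realized graph with at most $\ell$ edges, and let $R\geq r$. To \emph{collapse} a family of pairs of $R$-twins, we identify each pair and then fold: we keep identifying edges that have the same label and a common origin or a common end. There are at most $\ell$ identifications. The maps $\sigma_s$ are uniformly bi-Lipschitz, so each identification turns a bound $\Delta$ for the diameters of the classes of vertices into $C(\Delta+R)$. Choosing one point in each class gives a $C^\ell R$-realization of the quotient, in which every point has moved by at most $C^\ell R$. The collapse of a large graph is large, since the image of its fundamental group in $\F$ is not abelian.

Put
\[
R_i=\exp(-\ell^{i+2}),\qquad i_0=\lceil2\log_2\ell\rceil+4,\qquad J=i_0\lceil6\log\ell\rceil.
\]
Suppose that the conclusion fails. Join a loop reading $u$ to a loop reading $u'$ by a path reading $w$, and fold. Since $C^\ell R(\ell)\leq R_J$, we obtain a large graph with at most $\ell$ edges and an $R_J$-realization.

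\smallskip
\emph{Step 2: Removing twins.} We deduce that for some $i<J$ there is a graph with at most $\ell$ edges and an $R_{i+1}^{1/2}$-realization such that:
\begin{enumerate}
\item[$(*)$] some edge $e$ has no $R_i/2$-twin; removing $e$ leaves one or two components, each with exactly one cycle; and no two edges of these cycles are $R_i/2$-twins.
\end{enumerate}
Let $E_l$ be the least number of edges of a large graph with an $R_{li_0}$-realization. This sequence is nondecreasing and lies in $[2,\ell]$ for $li_0\leq J$. Hence $E_{l+1}<\frac65E_l$ for some $l<J/i_0$. Let $\Gamma$ attain $E_{l+1}$. By minimality it has rank $2$ and no leaf. It is therefore a figure eight, a theta graph or a dumbbell, and its longest branch contains at least a third of its edges.

If every edge of this branch had an $R_{li_0+1}$-twin, collapsing would give a large graph with at most $\frac56E_{l+1}<E_l$ edges and an $R_{li_0}$-realization. This is impossible, so the branch contains an edge $e$ without such a twin. The graph $\Gamma\setminus e$ has one or two components, each with one cycle. The union $\Gamma'$ of these cycles has at most $\frac23E_{l+1}<E_l$ edges.

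For $li_0<i\leq(l+1)i_0$, let $\Gamma'_i$ be obtained by collapsing all the $R_i$-twins of $\Gamma'$. By the definition of $E_l$, no component of $\Gamma'_i$ is large. The map $\Gamma'\to\Gamma_i'$ is a surjective immersion, so these components are cycles, covered by the cycles of $\Gamma'$. Moreover $\Gamma'_i$ is a quotient of $\Gamma'_{i+1}$. When the quotient is proper, either two cycles merge or the length of a cycle is divided by at least $2$. This happens at most $2\log_2\ell+1$ times, so $\Gamma'_i=\Gamma'_{i+1}$ for some $i$.

In $\Gamma$, replace $\Gamma'$ by $\Gamma'_{i+1}$, without identifying any other edges. The points move by at most $C^\ell R_{i+1}$, and the resulting graph satisfies $(*)$.

\smallskip
\emph{Step 3: The probability of $(*)$.} Fix $i$, the labelled graph and $e$. Put $r=R_{i+1}^{1/2}=R_i^{\ell/2}$, and let $\beta\in\{1,2\}$ be the number of cycles. Remove $e$ and one edge from each cycle. There remain $\beta$ trees, which we root at the ends of the removed cycle edges. Place the roots at points of a fixed $r$-net of $\bigcup Z_a$, and propagate these points exactly along the trees by the maps $\sigma_s^{\pm1}$. Each removed edge $o\to o'$ then has a defect $\sigma_s(z_o)-z_{o'}$. The defects form a partially defined function $\mathcal D(\zeta)\in\R^{(\beta+1)(2d-2)}$.

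If $(*)$ is realized at $\zeta$, then for some choice of roots the propagated points are within $C^\ell r$ of the realization, and $|\mathcal D(\zeta)|\leq C^\ell r$. Take $\mu$ with $2^{-\mu}\in[R_i^2,2R_i^2]$ and apply Lemma~\ref{lem:box}(2) to each removed edge. For $e$, we avoid the rays of all other edges with the same label. For a cycle edge, we avoid the rays of all other cycle edges with the same label. Edges with a different label do not depend on the selected coefficients, because their medium or their box is different.

The defect of a cycle involves only the edges of that cycle. So the Jacobian matrix of $\mathcal D$ in the selected coefficients is block triangular, and its diagonal blocks are those of the lemma. Since $i<J$, we have $\log\mu\leq C\log^3\ell$. The inverse of the Jacobian matrix therefore has norm at most
\[
H=R_i^{-C\log^3\ell}.
\]
Also, within distance $C^{-\ell}$ of $\zeta$ in the selected coefficients, $\mathcal D$ is defined and its $C^2$ norm is at most $C^\ell\leq H$.

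Fix the roots and the bumps, freeze the other coefficients, and cut the cube of selected coefficients into cubes of side about $H^{-3}$. If a small cube contains a point $\zeta$ as above, then $|\mathcal D(\zeta')-\mathcal D(\zeta)|\geq|\zeta'-\zeta|/(2H)$ on it. Its points as above thus form a set of diameter at most $C^\ell Hr$. Their total probability is at most $H^Cr^{(\beta+1)(2d-2)}$.

There are at most $\ell^{C\ell}\leq H$ graphs with marked edges, at most $H^C$ choices of bumps, and at most $Cr^{-\beta(2d-2)}$ choices of roots. As $d\geq2$, the probability of $(*)$ at level $i$ is at most $H^Cr^{2d-2}\leq R_i$ for large $\ell$. Finally $\sum_iR_i\leq e^{-\ell}$.
\end{proof}

We will combine this proposition with three standard facts on free groups. Pairwise commuting elements lie in one cyclic subgroup. If $u\neq1$ commutes with $w^{-1}uw$, then $w$ lies in the centralizer of $u$, which is cyclic. A cyclic subgroup has at most $2l+1$ elements of length at most $l$.

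\section{High Frequency Estimates}\label{sec:high}
\subsection{The observation operator on a tree}
The validity of \eqref{eq:obs} is unchanged if we multiply the rows of $B$ by positive numbers, or replace $B$ by a matrix with the same range. The following lemma is proved in the appendix.

\begin{lem}\label{lem:B}
By these operations we can arrange that $B^*B=\mathrm{Id}$ and that the projection $P=BB^*$ satisfies $P_{jj}>1/k$ for all $j$.
\end{lem}

We assume this from now on. In any unitary representation of $\F$, define an operator $L$ on $n$-tuples of vectors by
\begin{equation}\label{eq:L}
(Lf)_a=k^{-1/2}B^*(w_{a,1}f_1,\dots,w_{a,n}f_n),\qquad1\leq a\leq k.
\end{equation}
Thus $L$ is a matrix over the group algebra, and $\|L\|\leq1$. For an integer $n_0$ to be chosen, put $Q=(1-LL^*)^{n_0}$. The spectral theorem gives
\begin{equation}\label{eq:Q}
\|Q\|\leq1,\qquad\|QL\|\leq n_0^{-1/2}.
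\end{equation}
We write $L_\infty$ and $Q_\infty$ for these operators in the left regular representation. The target space of $L_\infty$ is $\ell^2(\{1,\dots,k\}\times\F;\C^m)$.

\begin{lem}\label{lem:tree}
There is $\gamma_0\in(0,1/2]$, depending only on $B$, such that $\|L_\infty f\|\geq\gamma_0\|f\|$. Moreover $\|Q_\infty e\|\geq\gamma_0\|e\|/2$ whenever $e$ is supported at a single point $(a,w)$.
\end{lem}
\begin{proof}
Form a bipartite graph by joining the ``ray'' $(j,v)$ to the ``visit'' $(a,w_{a,j}v)$, for all $j,a$ and $v\in\F$. Rays have $k$ neighbors and visits have $n$. A cycle would give a trivial product of factors $w_{a',j}w_{a,j}^{-1}$ with $a'\neq a$, in which consecutive factors have different indices $j$. Each factor has nonzero degree and uses only letters of index $j$, so this is impossible. The graph is a forest.

Root each tree at a visit. At a visit other than a root, let $y\in\C^n$ list the values of $f$ at the neighbors, and let $j$ be the index of the parent. Since $|(Py)_j|\leq|B^*y|$ and $\sum_{i\neq j}P_{ji}^2=P_{jj}-P_{jj}^2$, we have
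\[
|y_j|\leq k|B^*y|+(P_{jj}^{-1}-1)^{1/2}\Big(\sum_{i\neq j}|y_i|^2\Big)^{1/2}.
\]
Every ray has $k-1$ children and one parent. Taking $\ell^2$ norms gives
\[
\Big(\sqrt{k-1}-\max_j(P_{jj}^{-1}-1)^{1/2}\Big)\|f\|\leq k^{3/2}\|L'f\|,
\]
where $L'$ is $L_\infty$ with the roots omitted. The factor on the left is positive by Lemma~\ref{lem:B}. This proves the first claim, even for $L'$.

For the second claim, take $(a,w)$ as one of the roots. The operator $L'^*$ has a right inverse of norm at most $1/\gamma_0$. So there is $y\in\ker L_\infty^*$ which equals $e$ at $(a,w)$ and satisfies $\|y\|\leq2\|e\|/\gamma_0$. Then $Q_\infty y=y$, and $\|e\|^2=\langle Q_\infty e,y\rangle\leq\|Q_\infty e\|\|y\|$.
\end{proof}

We put $q_0=1-\gamma_0^2$ and $q_1=(1+q_0)/2$.

\subsection{The estimate near one geodesic}
We identify each space $L^2(c_j^{-2}d\mathrm{vol}_{g_j})$ with the space $L^2(M)$ of half-densities. These identifications agree on $\omega$. Let $\Lambda_j$, $\Lambda_j^\flat$ and $\Lambda$ be the square roots of $-c_j^2\Delta_{g_j}$, $-\Delta_{g_j}$ and $-\Delta_g$, each viewed as a self-adjoint operator on half-densities. Their subprincipal symbols vanish. Hence
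\[
H_j=\tfrac12(c_j\Lambda_j^\flat+\Lambda_j^\flat c_j)
\]
differs from $\Lambda_j$ by a pseudodifferential operator of order $-1$. Its advantage is that it is linear in $c_j$. Put $U_j(t)=e^{-itH_j}$. Sending the letter $(j,\sa_a)$ to $U_j(t_{a+1}-t_a)$ defines a unitary representation $w\mapsto U_w$ of $\F$. From now on $L$ and $Q$ act in this representation.

Let $\Op$ be a semiclassical quantization which sends real symbols to self-adjoint operators. Take $\chi\in C_c^\infty(\operatorname{int}\cO_1;[0,1])$ equal to $1$ near $\{\lambda\rho(t_1):1/4\leq\lambda\leq4\}$. Let $A$ be $\Op(\chi)$ multiplied by a scalar $1-O(h)$, so that $\|A\|\leq1$. On $L^2(M)^n$ define
\[
\cL=LA,\qquad S=A(1-L^*L)A.
\]
Then $0\leq S\leq1$, $\tr S\leq Ch^{-d}$, and
\begin{equation}\label{eq:oneminusS}
1-S=1-A^2+\cL^*\cL.
\end{equation}

\begin{prop}\label{prop:local}
There are $\gamma>0$, a cutoff $\chi$ and $\eps_0>0$, depending only on $(M,g,\omega,T,B)$ and the geodesic, with the following property. For the random media of Theorem~\ref{thm:main}, almost surely $\|S\|\leq1-\gamma/2$ for $h=2^{-N}$ and all large integers $N$.
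\end{prop}

The numbers $n_0$ and $\gamma$ will be fixed in Step 4, in terms of constants $C_0$ that do not depend on $n_0$, $\gamma$ or $\chi$. Given $n_0$, we take $\chi$ supported in a small enough cone, and $\eps_0$ small enough, so that the following words are admissible on $\supp\chi$: the $w_{a,j}$, and all products of at most $2n_0+1$ words $w_{a,i}^{-1}w_{a,j}$. This is possible because, for the reference medium, these words only move a point back and forth along its own ray.

\subsubsection{Step 1: Symbolic calculus}
We use the parameters
\[
\mu=\lceil\sqrt N\rceil,\qquad\delta=2^{-\mu},\qquad\nu=\lceil\log^2N\rceil,\qquad p=N^2.
\]
Thus $\mu!$ and $\delta^{-1}$ are $h^{-o(1)}$, while $C^\nu=\delta^{-o(1)}$, and $q^\nu=O(N^{-\infty})$ for fixed $q\in(0,1)$.

A symbol is \emph{tame} if it is supported in $\cO$ and each of its $C^l$ norms is at most $h^{-o(1)}$, uniformly in $\zeta$ and in all indices. We write $X\approx X'$ if $\|X-X'\|\leq h^{1-o(1)}$. The remainders in the product formula and in Egorov's theorem involve finitely many derivatives of the symbols \cite{Zw}. So for tame symbols, and for $w$ of length $O(\nu)$ admissible on $\supp\phi$,
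\begin{gather*}
\Op(\phi)\Op(\phi')\approx\Op(\phi\phi'),\qquad U_w\Op(\phi)\approx\Op(\phi\circ w^{-1})U_w,\\
\|\Op(\phi)\|\leq C_0\sup|\phi|+h^{1/3}.
\end{gather*}
The second formula is obtained one letter at a time. Each letter multiplies a $C^l$ norm by a constant, and $C^\nu=h^{-o(1)}$.

A \emph{word sum} is an expression $X=\sum_wU_w\Op(\phi_w)$ over words of length $O(\nu)$, where $\phi_w$ is a tame matrix symbol and $w$ is admissible wherever $\phi_w\neq0$. There are at most $C^\nu$ terms. Up to $\approx$, products and adjoints of word sums are the word sums given by the rules above. If $X$ is formally self-adjoint, meaning that $\phi_{w^{-1}}(w\rho)=\phi_w(\rho)^*$, we have the Schur bound
\begin{equation}\label{eq:schur}
\|X\|\leq C\sup_\rho\sum_w|\phi_w(\rho)|+\delta^{1/2}.
\end{equation}
To see this, let $|\cdot|$ be the Euclidean norm on matrices and put
\[
\phi'_w=\phi_w(|\phi_w|^2+\delta^2)^{-1/4},\qquad\phi''_w=|\phi_w|^2(|\phi_w|^2+\delta^2)^{-3/4}.
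\]
These symbols are tame, they are bounded by $|\phi_w|^{1/2}$, and $|\phi_w-\phi'_w\phi''_w|\leq\delta$. For unit vectors $f,f'$ we get
\[
|\langle Xf,f'\rangle|\leq\sum_w\|\Op(\phi'_w)f\|\,\|\Op(\phi''_w\circ w^{-1})f'\|+C^\nu\delta.
\]
Now use the Cauchy--Schwarz inequality, and the norm bound for the symbols $\sum_w\phi_w'^*\phi'_w$ and $\sum_w(\phi''_w\circ w^{-1})^2$. This gives \eqref{eq:schur}.

Expanding the product gives a word sum $S^\nu\approx\sum_wU_w\Op(s_w)$. The matrix $s_w(\rho)$ is the $(w,1)$ entry of $(\chi_\rho(1-L_\infty^*L_\infty)\chi_\rho)^\nu$, where $\chi_\rho$ is multiplication by $v\mapsto\chi(v\rho)$ on $\ell^2(\F)^n$. Let $\Pi=\mathbf 1_{(q_1,1]}(S)$. Lemma~\ref{lem:tree} and the positivity of $S$ give
\begin{equation}\label{eq:sw}
|s_w|\leq Cq_0^\nu,\qquad\Pi\leq q_1^{-\nu}S^\nu.
\end{equation}

\subsubsection{Step 2: Derivatives in the random coefficients}
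Let $\sa=\sa_{k-1}$ be the last arc. Among the points of $X_\mu$ in the half-size box $\frac12\mathcal B_\sa$, choose a maximal $\delta/4$-separated set $\mathcal X$. For $\alpha=(j,x)\in\{1,\dots,n\}\times\mathcal X$ put
\begin{equation}\label{eq:partial}
\partial_\alpha=\frac{h\,\mu!}{\eps c_*\sqrt\delta}\,\frac{\partial}{\partial\zeta_{j,\mu,x}},\qquad\text{so that}\quad\partial_\alpha c_j=h\delta^{-1/2}\psi_{\mu,x}.
\end{equation}
There are $O(\delta^{-d})$ indices $\alpha$. We write $\cL_\alpha,\cL_{\alpha\alpha},S_\alpha,S_{\alpha\alpha}$ for the derivatives. Since $A$ is smoothing, $S$ is a smooth function of these coefficients in trace norm. For $\rho,\rho'\in\cO_{k-1}$ define
\[
\theta_\alpha(\rho)=\delta^{-1/2}\int_0^{t_k-t_{k-1}}(\psi_{\mu,x}|\xi|_{g_j})(\Phi_j^t\rho)\,dt,\qquad K_j(\rho,\rho')=\sum_{x\in\mathcal X}\theta_{j,x}(\rho)\theta_{j,x}(\rho').
\]
We have $0\leq\theta_\alpha\leq C_0\sqrt\delta$. A ray meets at most $C_0/\delta$ of these bumps. It passes within $\delta/3$ of at least $1/(C_0\delta)$ centers, and for these $\theta_\alpha\geq\sqrt\delta/C_0$. By Lemma~\ref{lem:box}(1), two $j$-rays meet at most $C_0/|\pi\rho-\pi\rho'|$ common bumps. Therefore
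\begin{equation}\label{eq:K}
K_j(\rho,\rho)\geq\frac1{C_0},\qquad0\leq K_j(\rho,\rho')\leq C_0\min\Big(1,\frac\delta{|\pi\rho-\pi\rho'|}\Big).
\end{equation}

Put $G_\alpha(t)=U_j(-t)(\partial_\alpha H_j)U_j(t)$. Since $\partial_\alpha^2H_j=0$, Duhamel's formula gives
\[
\partial_\alpha U_j(t)=-iU_j(t)\int_0^tG_\alpha,\qquad\partial^2_\alpha U_j(t)=-2U_j(t)\int_0^t\!\!\int_0^{t'}G_\alpha(t')G_\alpha(t'')\,dt''dt'.
\]
On compact subsets of $T^*M\setminus0$, the operator $\partial_\alpha H_j$ has semiclassical symbol $\delta^{-1/2}\psi_{\mu,x}|\xi|_{g_j}$. The calculus of Step 1 also holds along the rays at intermediate times, and its remainders map into every semiclassical Sobolev space. So for $l=1,2$,
\begin{equation}\label{eq:dU}
\partial^l_\alpha U_{w_{a,j}}A\approx U_{w_{a,j}}\Op\big((-i\Theta_{\alpha,a})^l\chi\big),\qquad\Theta_{\alpha,a}=\sum_{b<a,\ \sa_b=\sa}\theta_\alpha\circ w_{b,j}.
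\end{equation}
By \eqref{eq:K}, $\sum_\alpha\Theta_{\alpha,a}\Theta_{\alpha,a'}\leq C_0$ on $\supp\chi$. Also $S_\alpha=-\cL_\alpha^*\cL-\cL^*\cL_\alpha$. For large $N$ we obtain
\begin{equation}\label{eq:bounds}
\Big\|\sum_\alpha\cL_\alpha^*\cL_\alpha\Big\|+\Big\|\sum_\alpha\cL_\alpha\cL_\alpha^*\Big\|+\Big\|\sum_\alpha\cL_{\alpha\alpha}\Big\|+\Big\|\sum_\alpha S_\alpha^2\Big\|+\Big\|\sum_\alpha S_{\alpha\alpha}\Big\|\leq C_0.
\end{equation}

\subsubsection{Step 3: Nearly invisible states are spread out}
Let $\mathcal E_N$ be the event of Proposition~\ref{prop:dioph} with $\ell=\nu^2$. Its complement has probability $O(N^{-\infty})$. Since $\log(1/R(\nu^2))=N^{o(1)}$, \eqref{eq:K} shows that
\begin{equation}\label{eq:near}
K_j(\rho,\rho')>\delta^{1/2}\quad\Longrightarrow\quad|\pi\rho-\pi\rho'|\leq R(\nu^2).
\end{equation}

\begin{lem}\label{lem:spread}
On $\mathcal E_N$, every unit vector $f$ with $f=\Pi f$ satisfies
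\[
\sum_\alpha\|\Pi S_\alpha f\|^2=O(N^{-\infty}),\qquad\sum_\alpha\|Q\cL_\alpha f\|^2\geq C_0^{-1}\|Af\|^2-o(1).
\]
\end{lem}
\begin{proof}
By \eqref{eq:dU}, $S_\alpha$ is, up to $\approx$, a word sum over a fixed finite set of words. Its symbols are bounded at $\rho$ by $C\sum_v\theta_\alpha(v\rho)$, where $v$ runs over the admissible words of bounded length with $v\rho\in\cO_{k-1}$. By \eqref{eq:sw}, the symbol of the word $w$ in $\sum_\alpha S_\alpha S^\nu S_\alpha$ is then bounded by
\[
Cq_0^\nu\sum_{j,v,v'}K_j(v\rho,v'w\rho),
\]
where $v,v'$ have bounded length and all words are admissible. Fix $\rho,j,v,v'$. If the last kernel exceeds $\delta^{1/2}$, then $v'wv^{-1}$ nearly fixes $v\rho$, by \eqref{eq:near}. On $\mathcal E_N$ the words with this property commute with each other, so there are $O(\nu)$ of them. The other words contribute at most $C^\nu\delta^{1/2}$. By \eqref{eq:schur} and \eqref{eq:sw},
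\[
\Big\|\sum_\alpha S_\alpha\Pi S_\alpha\Big\|\leq C\nu(q_0/q_1)^\nu=O(N^{-\infty}).
\]

We turn to the second estimate. Let $M_{b,j}$ be the $j$-th column of $L$, with the blocks $a\leq b$ replaced by zero. In the group algebra write $M_{b',j}^*Q^2M_{b,j}=\sum_w\beta_{j,b,b',w}\,w$. The words that occur are products of at most $2n_0+1$ words $w_{a,i}^{-1}w_{a,i'}$. They have degree zero and are admissible on $\supp\chi$. By \eqref{eq:dU},
\begin{equation}\label{eq:expand}
\sum_\alpha\|Q\cL_\alpha f\|^2=\sum_{j,b,b',w}\beta_{j,b,b',w}\langle U_w\Op(\phi_{j,b,b',w})f_j,f_j\rangle+o(1),
\end{equation}
where $\sa_b=\sa_{b'}=\sa$ and
\[
\phi_{j,b,b',w}(\rho)=\chi(\rho)\chi(w\rho)K_j(w_{b,j}\rho,w_{b',j}w\rho).
\]
The number of terms does not depend on $N$.

Consider first the terms with $b=b'$ and $w=1$. Their coefficients are $\|Q_\infty M_{b,j}\mathbf e\|^2\geq0$, where $\mathbf e\in\ell^2(\F)$ is the unit mass at the identity. For $b=k-1$, the vector $M_{b,j}\mathbf e$ is supported at one point and has squared norm $P_{jj}/k\geq k^{-2}$. By Lemma~\ref{lem:tree} and \eqref{eq:K}, for each $j$ the total symbol of these terms is $\chi^2\widetilde K$ with $\widetilde K\geq2/C_0$, where $C_0$ is independent of $n_0$. The function $\chi^2(\widetilde K-1/C_0)$ is the square of a tame symbol. These terms therefore contribute at least $C_0^{-1}\|Af\|^2-o(1)$.

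Now let $\phi$ be the symbol of any other term. Put $v=w_{b,j}$ and $u=w_{b',j}wv^{-1}$. Then $u\neq1$: its degree is nonzero if $b\neq b'$, and it is conjugate to $w$ if $b=b'$. It suffices to show that $\|\Op(\phi)\Pi\|\to0$. The symbol of a word $y$ in $\Op(\phi)S^\nu\Op(\phi)$ is $\phi(y\rho)s_y(\rho)\phi(\rho)$. Suppose that $s_y(\rho)\neq0$ and that $\phi(\rho)$ and $\phi(y\rho)$ both exceed $\delta^{1/2}$. Then $u$ nearly fixes both $v\rho$ and $(vyv^{-1})v\rho$. On $\mathcal E_N$, this forces $vyv^{-1}$ into the centralizer of $u$, which leaves $O(\nu)$ words $y$. As before, \eqref{eq:schur} and \eqref{eq:sw} give $\|\Op(\phi)\Pi\|^2\leq C\nu(q_0/q_1)^\nu$.
\end{proof}

\subsubsection{Step 4: The second variation}
Let $\cZ=\tr S^p$. Let $(f_i)$ be an orthonormal eigenbasis of $S$, with eigenvalues $\lambda_i\in[0,1]$. Differentiating twice gives
\[
\partial_\alpha^2\cZ=p\sum_i\lambda_i^{p-1}\langle S_{\alpha\alpha}f_i,f_i\rangle+p\sum_{i,l}\sum_{r=0}^{p-2}\lambda_i^r\lambda_l^{p-2-r}|\langle S_\alpha f_i,f_l\rangle|^2.
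\]
The last sum is symmetric in $i$ and $l$. Bounding the geometric sum in $r$, we get
\begin{equation}\label{eq:lap}
\sum_\alpha\partial_\alpha^2\cZ\leq p\sum_{\lambda_i>0}\lambda_i^{p-1}W_i,
\end{equation}
where
\[
W_i=\sum_\alpha\Big(\langle S_{\alpha\alpha}f_i,f_i\rangle+2\sum_{l:\,\lambda_l\leq\lambda_i}\min\Big(\frac p{\lambda_i},\frac1{\lambda_i-\lambda_l}\Big)|\langle S_\alpha f_i,f_l\rangle|^2\Big).
\]
By \eqref{eq:bounds} we always have $W_i\leq Cp/\lambda_i$. We claim that $n_0$ and $\gamma$ can be chosen so that, for large $N$,
\begin{equation}\label{eq:claim}
W_i\leq-\gamma\quad\text{on }\mathcal E_N,\text{ whenever }\lambda_i\geq1-\gamma.
\end{equation}

Take $\gamma\leq(1-q_1)/2$ and write $f=f_i$. Then $f=\Pi f$, and \eqref{eq:oneminusS} gives $\|\cL f\|^2\leq\gamma$ and $\|Af\|^2\geq1-\gamma$. By Lemma~\ref{lem:spread}, the terms with $\lambda_l>q_1$ contribute $pO(N^{-\infty})=o(1)$ to $W_i$. For the other terms we use $(\lambda_i-\lambda_l)^{-1}\leq(1-\lambda_l)^{-1}+C_0\gamma$. Put
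\[
y_\alpha=(1-S)^{-1}(1-\Pi)S_\alpha f,
\]
with the inverse taken on the range of $1-\Pi$. Then $\sum_\alpha\|y_\alpha\|^2\leq C_0$ by \eqref{eq:bounds}. By \eqref{eq:oneminusS},
\begin{align*}
\sum_{\lambda_l\leq q_1}\frac{|\langle S_\alpha f,f_l\rangle|^2}{1-\lambda_l}
&=2\operatorname{Re}\langle S_\alpha f,y_\alpha\rangle-\langle(1-S)y_\alpha,y_\alpha\rangle\\
&\leq-2\operatorname{Re}\langle\cL_\alpha f,\cL y_\alpha\rangle-\|\cL y_\alpha\|^2-2\operatorname{Re}\langle\cL_\alpha^*\cL f,y_\alpha\rangle.
\end{align*}
We also have
\[
\langle S_{\alpha\alpha}f,f\rangle=-2\|\cL_\alpha f\|^2-2\operatorname{Re}\langle\cL_{\alpha\alpha}f,\cL f\rangle.
\]
After summation in $\alpha$, the two terms that contain $\cL f$ are at most $C_0\sqrt\gamma$, by \eqref{eq:bounds}. The remaining terms form a square:
\[
W_i\leq-2\sum_\alpha\|\cL_\alpha f+\cL y_\alpha\|^2+C_0\sqrt\gamma+o(1).
\]
Applying $Q$ and using \eqref{eq:Q}, we find $2\|\cL_\alpha f+\cL y_\alpha\|^2\geq\|Q\cL_\alpha f\|^2-2\|y_\alpha\|^2/n_0$. Lemma~\ref{lem:spread} now gives
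\[
W_i\leq-\frac{1-\gamma}{C_0}+\frac{C_0}{n_0}+C_0\sqrt\gamma+o(1).
\]
We fix $n_0$ large and $\gamma$ small, and \eqref{eq:claim} follows.

\subsubsection{Step 5: Proof of Proposition~\ref{prop:local}}
Let $z_0=(1-\gamma/2)^p$ and $G=\log(\cZ+z_0)$. Since $p=N^2$,
\[
\sum_{\lambda_i<1-\gamma}\lambda_i^{p-2}\leq(1-\gamma)^{p-3}\tr S=O(N^{-\infty})z_0.
\]
Combining this with \eqref{eq:lap}, \eqref{eq:claim} and the concavity of the logarithm, we obtain
\begin{equation}\label{eq:super}
\sum_\alpha\partial_\alpha^2G\leq-\gamma p\,\frac{\cZ}{\cZ+z_0}+Cp^2\mathbf 1_{\mathcal E_N^c}+O(N^{-\infty}).
\end{equation}
We also have $|\partial_\alpha G|\leq p\|S_\alpha\|\tr S^{p-1}/(\cZ+z_0)\leq Cp$. Integrate $\partial_\alpha^2G$ first in the variable $\zeta_{j,\mu,x}\in[-1,1]$. Only boundary terms remain, and \eqref{eq:partial} gives
\[
\Big|\E\sum_\alpha\partial_\alpha^2G\Big|\leq Cp\,\delta^{-d-1/2}\mu!\,h=h^{1-o(1)}.
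\]
Taking expectations in \eqref{eq:super} yields $\E[\cZ/(\cZ+z_0)]=O(N^{-\infty})$. If $\|S\|\geq1-\gamma/2$, then $\cZ/(\cZ+z_0)\geq1/2$. This event therefore has probability $O(N^{-\infty})$, and the Borel--Cantelli lemma ends the proof. \qed

\subsection{The weak observability inequality}
We now let the geodesic vary. Each $\rho\in S^*M$ has its own times $t_a$, cutoff $\chi$ and constant $\gamma$. Choose a conic neighborhood $\mathcal N$ of $\rho$ such that $\Phi^{t_1}$ maps $\overline{\mathcal N}\cap\{1/4\leq|\xi|_g\leq4\}$ into the interior of $\{\chi=1\}$. Extract a finite cover. Take real symbols $\phi_i$, each supported in one of these truncated cones, with $\sum_i\phi_i^2=1$ on $\{1/3\leq|\xi|_g\leq3\}$.

Let $\chi_1\in C_c^\infty((0,T)\times\omega)$ be equal to $1$ near the projections of all the sets $\{t_a\}\times\Phi^{t_a}(\supp\phi_i)$, where the $t_a$ are the times attached to $\phi_i$. None of these choices depends on the media. We work on the almost sure event where Proposition~\ref{prop:local} holds for the finitely many selected geodesics.

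\begin{lem}\label{lem:dyadic}
If $\eps_0$ is small enough, there is a constant $C$, which may depend on $\zeta$, such that
\[
\|f\|\leq C\big\|\chi_1B^*(e^{-it\Lambda_j}f_j)_j\big\|_{L^2(\R\times M)}
\]
whenever $h=2^{-N}$ is small and $f_j=\mathbf 1_{[1/2,2]}(h\Lambda_j)f_j$ for all $j$.
\end{lem}
\begin{proof}
Otherwise there is a sequence with $h\to0$ and $\|f\|=1$ along which the norm on the right tends to $0$. Replacing $e^{-it\Lambda_j}f_j$ by $U_j(t)f_j$ costs $O(h)$. Put $v(t)=B^*(U_j(t)f_j)_j$. For $\chi_0\in C_c^\infty(\omega)$, the operators $\chi_0(H_j-\Lambda)$ and $[\chi_0,\Lambda]$ are bounded. Hence $(\partial_t+i\Lambda)\chi_0v$ is bounded in $L^2$, and $\|\chi_0v(t)\|^2$ is uniformly Lipschitz in $t$. It follows that $\Op(\phi_i\circ\Phi^{-t_a})v(t_a)\to0$.

Fix $i$ and let $\tilde f_j=U_j(t_1)\Op(\phi_i)f_j$. For small $\eps_0$, Egorov's theorem gives $A\tilde f=\tilde f+o(1)$. By Proposition~\ref{prop:local} and \eqref{eq:oneminusS},
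\[
\tfrac\gamma2\|\Op(\phi_i)f\|^2\leq\|L\tilde f\|^2+o(1).
\]
On the other hand,
\[
\sqrt k\,(L\tilde f)_a=B^*\big(\Op(\phi_i\circ\Phi_j^{-t_a})U_j(t_a)f_j\big)_j+o(1).
\]
We have $\sup|\phi_i\circ\Phi_j^{-t_a}-\phi_i\circ\Phi^{-t_a}|=O(\eps_0)$, with a constant independent of the media. Therefore $\|L\tilde f\|\leq O(\eps_0)+o(1)$. Summing over $i$ gives $1\leq O(\eps_0^2)$, which is false for small $\eps_0$.
\end{proof}

We sum over dyadic frequencies as in \cite{Le}. Write a solution of the adjoint system as $v_j=e^{-it\Lambda_j}f_j^++e^{it\Lambda_j}f_j^-$, with $f_j^\pm\perp\ker\Lambda_j$. The left side of \eqref{eq:obs} is equivalent to $\|f^+\|^2+\|f^-\|^2$. Take $\eta\in C_c^\infty((1/2,2))$ with $\sum_{N\geq0}\eta(2^{-N}\tau)^2=1$ for $\tau\geq1$. Then
\[
\eta(\mp hD_t)v_j=e^{\mp it\Lambda_j}\eta(h\Lambda_j)f_j^\pm.
\]
Lemma~\ref{lem:dyadic} applies to both signs, by complex conjugation. The kernel of $\eta(\mp hD_t)$ decays rapidly off the diagonal, so in $L^2(\R\times M)$,
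\[
\chi_1\eta(\mp hD_t)B^*v=\chi_1\eta(\mp hD_t)(\mathbf 1_{(0,T)\times\omega}B^*v)+O(h)(\|f^+\|+\|f^-\|).
\]
We square, sum over large $N$ and absorb the error terms. Almost surely, we obtain
\begin{equation}\label{eq:weak}
\sum_\pm\|f^\pm\|_{L^2}^2\leq C\int_0^T\!\!\int_\omega|B^*v|^2\,dx\,dt+C\sum_\pm\|f^\pm\|^2_{H^{-1}}.
\end{equation}
Since $\chi_1$ has compact support in time, this also holds for a slightly smaller $T$.

\section{Unique continuation of eigenfunctions}\label{sec:low}
As in \cite{Niu}, unique continuation will follow from the disjointness of the spectra.

\begin{lem}\label{lem:spec}
Almost surely, no two of the operators $-c_j^2\Delta_{g_j}$ have a common positive eigenvalue.
\end{lem}
\begin{proof}
By independence, it is enough to show that a given $\lambda>0$ is almost surely not an eigenvalue of $-c_j^2\Delta_{g_j}$. Freeze all coefficients of $V_j$ but one. By analytic perturbation theory \cite{Ka}, the eigenvalues of $-\Delta_{g_j}e=\lambda c_j^{-2}e$ form countably many analytic branches in the remaining coefficient. Along a positive branch, with normalized eigenfunctions,
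\[
\dot\lambda=2\lambda\int_M\dot c_j\,c_j^{-3}|e|^2\,d\mathrm{vol}_{g_j}.
\]
This is positive, because $\dot c_j$ is a positive multiple of a bump and $e$ cannot vanish on an open set. So each branch takes the given value at most once.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the compactness-uniqueness argument of \cite{BLR}, which is written out for systems in \cite[Section 4]{Niu}. By \eqref{eq:weak}, the adjoint solutions with $B^*v=0$ on $(0,T)\times\omega$ form a finite dimensional space, and \eqref{eq:obs} holds if this space is zero. Applying \eqref{eq:weak} with a smaller $T$ to difference quotients in time shows that the space is stable under $\partial_t$.

If it is not zero, it contains a nonzero solution $v_j=e^{i\tau t}e_j$, where $-c_j^2\Delta_{g_j}e_j=\tau^2e_j$. The data have mean zero, so $\tau^2>0$. By Lemma~\ref{lem:spec}, only one $e_j$ is nonzero. The $j$-th row of $B$ is nonzero, so $e_j=0$ on $\omega$. This contradicts elliptic unique continuation.
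\end{proof}

\section{Optimality of the assumptions}\label{sec:opt}
\subsection{Proof of Theorem~\ref{thm:converse}}
Let $k$ now be the number of visits of the given geodesic. Choose $I$ with $k\rank B_I<|I|$, and choose times $t_1,\dots,t_k\in(0,T)$, one in the interior of each visit. By transversality, the initial covector has a neighborhood $W\subset T^*M\setminus0$ with the following two properties, for small $\eps_0$. Every $j$-ray issued from $W$ lies over $\omega$ during exactly $k$ subintervals of $[0,T]$, which contain $t_1,\dots,t_k$ respectively. It spends a time $O(\tau)$ within distance $\tau$ of $\partial\omega$.

Fix a nonzero $\phi\in C_c^\infty(W)$ with $\phi\geq0$. Let $E_h(\eta)$ be the spectral subspace of $\Op(\phi)$ for $[\eta,\infty)$. By Weyl's law, $(2\pi h)^d\dim E_h(\eta)$ lies asymptotically between the volumes of $\{\phi>\eta\}$ and $\{\phi\geq\eta\}$. We can thus fix $\eta>0$ so that, for small $h$,
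\begin{equation}\label{eq:dim}
k\rank(B_I)\dim E_h(\eta)<|I|\dim E_h(3\eta).
\end{equation}
Decrease $\eps_0$ so that each $\Phi^{-t_a}\Phi_j^{t_a}$ maps $\{\phi\geq3\eta\}$ into $\{\phi\geq2\eta\}$. By Egorov's theorem, $e^{it_a\Lambda}e^{-it_a\Lambda_j}$ maps unit vectors of $E_h(3\eta)$ into $E_h(\eta)$, up to $o(1)$.

For $f\in E_h(3\eta)^I$ put $v(t)=B_I^*(e^{-it\Lambda_j}f_j)_{j\in I}$. By \eqref{eq:dim}, there is a unit vector $f$ for which the projections of all the $e^{it_a\Lambda}v(t_a)$ onto $E_h(\eta)\otimes\operatorname{ran}B_I^*$ vanish. For this choice, $v(t_a)\to0$ in $L^2$ as $h\to0$.

The function $v(t)$ is microlocalized on the $j$-rays issued from $\supp\phi$. Over $\omega$ it satisfies $(\partial_t+i\Lambda)v=O(h)$, since $\Lambda_j-\Lambda$ has order $-1$ there. Every point of these rays over $\omega$ is joined to one of the times $t_a$ by a segment that stays over $\omega$. Propagation along that segment gives $v(t)\to0$ in $L^2_{\rm loc}(\omega)$, for each $t\in(0,T)$. By Egorov's theorem, the integral of $|v|^2$ over $(0,T)\times\{\dist(\cdot,\partial\omega)<\tau\}$ is $O(\tau)+o(1)$. Hence $v\to0$ in $L^2((0,T)\times\omega)$.

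The data $f$ have norm one and converge weakly to zero, so their means can be removed at a cost $o(1)$. Thus \eqref{eq:obs} fails, even if a compact term is added on the right. \qed

\subsection{Proof of Proposition~\ref{prop:sphere}}
The solutions of the adjoint system are the pairs $(v,v'\circ\Psi)$, where $v,v'$ solve the wave equation of the round sphere with data $\mathbf v,\mathbf v'$ of mean zero. The right side of \eqref{eq:obs} is a constant times
\[
\sum_{a=0}^2\int_0^T\!\!\int_{\omega_a}|v+v'\circ\mathsf R_a|^2\,dx\,dt.
\]
Each $v+v'\circ\mathsf R_a$ solves the round wave equation on the whole sphere, and each $\omega_a$ satisfies GCC in time $T$. By \cite{BLR}, the sum is equivalent to $\sum_a\|\mathbf v+\mathbf v'\circ\mathsf R_a\|^2$, with norms in $L^2\times H^{-1}$. It is therefore equivalent to
\[
\|\mathbf v+\mathbf v'\|^2+\sum_{a=1,2}\|\mathbf v'\circ\mathsf R_a-\mathbf v'\|^2.
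\]
Rotations commute with the Laplacian. So this expression controls $\|\mathbf v\|^2+\|\mathbf v'\|^2$ if and only if $(\mathsf R_1,\mathsf R_2)$ has a spectral gap. \qed

\appendix
\section{Proof of Lemma~\ref{lem:B}}
This is the scaling argument of Barthe \cite{Ba}. We may assume that $\rank B=m$. Call $I$ a basis if $|I|=m$ and $\det B_I\neq0$. For $t\in\R^n$, the Cauchy--Binet formula gives
\[
\Xi(t):=\log\det\big(B^*\operatorname{diag}(e^{t_j})B\big)=\log\sum_{I\text{ basis}}e^{t\cdot\mathbf 1_I}(\det B_I)^2.
\]
The derivative $\partial_j\Xi(t)$ is the $j$-th diagonal entry of the orthogonal projection onto the range of $\operatorname{diag}(e^{t_j/2})B$.

By Edmonds' theorem \cite{Ed}, the convex hull of the vectors $\mathbf 1_I$, where $I$ runs over the sets of linearly independent rows, is
\[
\Big\{y\in[0,\infty)^n:\ \sum_{j\in I}y_j\leq\rank B_I\ \text{for all }I\Big\}.
\]
It contains the vector whose coordinates all equal $1/\varkappa(B)$. Every independent set extends to a basis. Hence some convex combination $y$ of indicator vectors of bases satisfies $y_j\geq1/\varkappa(B)>1/k$ for all $j$.

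The smooth function $\Xi(t)-t\cdot y$ is bounded below, so its gradient takes arbitrarily small values. Thus there is $t$ with $\partial_j\Xi(t)>1/k$ for all $j$. We take as columns of the new matrix an orthonormal basis of the range of $\operatorname{diag}(e^{t_j/2})B$. \qed

\end{document}
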